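\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Burkholder inequality by smoothness and cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove that a Banach space of cotype $q$ with a $C^k$ bump function satisfies the Burkholder inequality, that is, has the UMD property, if $2\le q\le k$. For every $q>k\ge2$ we give a counterexample. In particular, a Banach space with a $C^\infty$ bump function either contains $c_0$ or is UMD.
\end{abstract}
\maketitle

\section{Introduction}

The following result determines how much smoothness forces the Burkholder inequality in a Banach space of given cotype.

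\begin{theorem}\label{t.main}
Let $s,q\in[2,\infty)$.

\textup{(a)} Let $q\le s$ and let $E$ be a Banach space of cotype $q$ which is smooth of order $s$. Then to each $p\in(1,\infty)$ there correspond $c,C\in(0,\infty)$ such that all martingales $(X_n)$ in $L^p(\Omega;E)$ with $X_0=0$ satisfy
\begin{equation}\label{e.B}
c\,\E (X_n^*)^p\le \E S_n(X)^p\le C\,\E (X_n^*)^p,\quad n=1,2,\ldots.
\end{equation}
Here $X_n^*=\max_{j\le n}\|X_j\|$, $\Delta X_j=X_j-X_{j-1}$, and $S_n(X)=\bigl(\mathbb E_r\|\sum_{j=1}^n r_j\Delta X_j\|^2\bigr)^{1/2}$, where $\mathbb E_r$ averages over independent random signs $r_j$.

\textup{(b)} If $q>s$, then there is a separable superreflexive Banach lattice of cotype $q$, smooth of order $s$, in which \eqref{e.B} fails for every $p\in(1,\infty)$.
\end{theorem}

Our spaces are real; complex spaces are regarded as real ones. \emph{Cotype $q$} means that for some $C_E<\infty$ and all finite sequences in $E$,
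\begin{equation}\label{e.cotype}
\sum_j\|x_j\|^q\le C_E\,\mathbb E_r\Bigl\|\sum_j r_jx_j\Bigr\|^q .
\end{equation}
Let $k=\lfloor s\rfloor$. A function $f:E\to\R$ is \emph{smooth of order $s$} if it is of class $C^k$ in the sense of Fr\'echet and its Taylor remainder
\[
R_kf(x,h):=f(x+h)-\sum_{m=0}^k\frac1{m!}D^mf(x)h^m
\]
is $o(\|h\|^s)$ as $h\to0$, uniformly for $x$ in each compact set. For integer $s$ this just means that $f\in C^s$. For other $s$ it suffices that $D^kf$ be locally H\"older continuous with an exponent greater than $s-k$. The space $E$ is \emph{smooth of order $s$} if some bump function on $E$, that is, some nonzero function with bounded support, is smooth of order $s$.

For $E=\R$, \eqref{e.B} is the theorem of Burkholder \cite{B66}. In general, by the inequalities of Doob and Kahane--Khintchine, \eqref{e.B} is equivalent to the \emph{UMD property}, which is the finiteness of the best constant $\beta_p(E)$ in
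\[
\Bigl\|\sum_{j=1}^n\varepsilon_j\Delta X_j\Bigr\|_p\le\beta_p(E)\,\|X_n\|_p,\quad \varepsilon_j=\pm1,
\]
where $\|X\|_p=(\E\|X\|^p)^{1/p}$. The property does not depend on $p\in(1,\infty)$. It is equivalent to the boundedness of the $E$-valued Hilbert transform and is the standing assumption of vector-valued harmonic and stochastic analysis, see Hyt\"onen, van Neerven, Veraar and Weis \cite[Chapters 4 and 5]{HNVW}. Burkholder \cite{B81} characterized it by the existence of a certain biconvex function of two variables. The moduli of convexity and smoothness of the norm give one-sided martingale inequalities, see Pisier \cite{P75}. However, uniformly convex and uniformly smooth spaces need not be UMD, by examples of Pisier \cite{P75b}, Bourgain \cite{Bo} and Qiu \cite{Q}.

Smoothness of higher order has been studied since Kurzweil \cite{Ku}, see Deville, Godefroy and Zizler \cite[Chapter V]{DGZ}. Fabian, Whitfield and Zizler \cite{FWZ} proved that a space with a $C^2$ bump function either contains $c_0$ or is superreflexive and of type 2. By Kwapie\'n's theorem \cite{Kw}, the case $s=q=2$ of Theorem~\ref{t.main} thus concerns only spaces isomorphic to Hilbert spaces. Deville \cite{D89,D90} proved that a space with a $C^\infty$ bump function and without a copy of $c_0$ has a \emph{separating polynomial}. This is a continuous homogeneous polynomial $P$, of an even degree $d\ge2$, such that for some $M\in[1,\infty)$,
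\begin{equation}\label{e.sep}
\|x\|^d\le P(x)\le M\|x\|^d,\quad x\in E.
\end{equation}
Apart from the Hilbertian cases, we know of no earlier result deriving UMD from smoothness. Theorem~\ref{t.main} gives the following dichotomy.

\begin{corollary}\label{c.inf}
A Banach space with a $C^\infty$ bump function is UMD if and only if it contains no isomorphic copy of $c_0$.
\end{corollary}

Our point of departure is the proof of the scalar inequality by Bogdan and Wi\k{e}cek \cite{BW}, in which $\E|X_n|^p$ is written as a sum of Bregman divergences, see also Bogdan, Kutek and Pietruska-Pa\l uba \cite{BKP}. The Bregman divergence of a polynomial is divisible by the square of the step. The division lowers the degree by two, and we show that this alone bounds martingale transforms. Expansions of even powers go back to M.~Riesz \cite{Ri} and Paley \cite{Pa}, and were used in noncommutative $L^p$ by Pisier \cite{P00}. Those arguments are set in spaces of functions or operators, which can be multiplied. For nonconvex polynomials we compare the martingale with a decoupled one, as in Garling \cite{Ga}. The passage from smoothness to \eqref{e.sep} is Deville's. The lattice in part (b) is built from the spaces of Qiu; our contribution there is its smoothness.

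We prove part (a) in Section~\ref{s.a} and part (b) in Section~\ref{s.b}. On the way we obtain explicit constants. Call a sequence $v_1,\ldots,v_n\in E$ \emph{monotone} if $\|w\|\le\|w+tv_j\|$ for all $j$, $t\in\R$ and $w\in\operatorname{span}\{v_1,\ldots,v_{j-1}\}$.

\begin{theorem}\label{t.poly}
Let $P$ be a separating polynomial of degree $d$ on $E$, satisfying \eqref{e.sep}. Then
\begin{equation}\label{e.beta1}
\beta_d(E)\le 16M(d\log d)^2 .
\end{equation}
If $P(x)=\|x\|^d$, then $\beta_d(E)\le 8d\log d$, and every monotone sequence in $E$ satisfies
\begin{equation}\label{e.beta2}
\Bigl\|\sum_{j=1}^n\varepsilon_jv_j\Bigr\|\le 8d\log d\,\Bigl\|\sum_{j=1}^nv_j\Bigr\|,\quad\varepsilon_j=\pm1 .
\end{equation}
\end{theorem}

Since $\beta_d(\R)=d-1$ by Burkholder \cite{B84}, the order $d\log d$ is optimal up to the logarithm. For Schatten classes the logarithm is not needed, see Randrianantoanina \cite{Ra}. On the other hand, Theorem~\ref{t.poly} applies to all the polynomial norms of Reznick \cite{Re}, for instance to the Gowers norms and to the graph norms with an even number of edges, see Hatami \cite{Ha}. Thus the Gowers norm $U^m$, $m\ge2$, on any finite abelian group has $\beta_{2^m}\le 6m2^m$. For $E=L^p$, the unconditionality of monotone bases is due to Dor and Odell \cite{DO}.

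One endpoint is not decided here. If $p>2$ is not an even integer, then $L^p$ has cotype $p$, but the Taylor remainder of $\|\cdot\|^p$ is only $O(\|h\|^p)$. We do not know whether $O(\|h\|^s)$ may replace $o(\|h\|^s)$ in Theorem~\ref{t.main}(a) when $q=s$.

We write a homogeneous polynomial of degree $d$ as $P(x)=\Lambda(x,\ldots,x)$, with $\Lambda$ bounded, symmetric and $d$-linear, and we indicate repeated arguments by exponents. The \emph{Bregman divergence} of $P$ is
\[
F(x,y):=P(y)-P(x)-DP(x)(y-x),\quad x,y\in E.
\]
It is nonnegative if $P$ is convex, and
\begin{equation}\label{e.F}
F(x,x+\lambda v)=\lambda^2\sum_{m=2}^d\binom dm\lambda^{m-2}\Lambda(x^{d-m},v^m),\quad\lambda\in\R .
\end{equation}
The drop in the degree is exploited as follows.

\begin{lemma}\label{l.deg}
Let $d\ge2$ be an integer, $M\ge1$ and $a,b\ge0$. Let $H$ be a real polynomial of degree at most $d-2$, whose coefficient of $t^{d-2}$ is at least $b^d$. If
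\[
|H(t)|\le M(a+|t|b)^d\quad\text{for } |t|\le M^{-1/2},
\]
then $b\le 4\sqrt M\,(d\log d)\, a$.
\end{lemma}

\begin{proof}
We may assume that $b>0$. Put $\rho=M^{-1/2}$ and $\delta=a/(\rho b)$. Jensen's formula for the polynomial $w\mapsto\frac\rho2(w^2+1)-zw$ gives
\[
\frac1\pi\int_0^\pi\log|\rho\cos\theta-z|\,\mathrm d\theta\ge\log\frac\rho2,\quad z\in\mathbb C,
\]
with equality for $z=0$. We factor $H$ and integrate $\log|H(\rho\cos\theta)|$, to get
\[
d\log b+(d-2)\log\frac\rho2\le\log M+d\log b+d\log\frac\rho2+\frac d\pi\int_0^\pi\log\Bigl(1+\frac{\delta}{|\cos\theta|}\Bigr)\mathrm d\theta .
\]
Since $M\rho^2=1$ and $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, it follows that
\begin{equation}\label{e.log4}
\log4\le d\int_0^1\log(1+\delta/u)\,\mathrm du .
\end{equation}
Let $L=4d\log d$ and note that $1+L\le d^3$. If $\delta\le1/L$, then the right-hand side of \eqref{e.log4} is at most
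\[
d\log\Bigl(1+\frac1L\Bigr)+\frac dL\log(1+L)\le\frac{1+3\log d}{4\log d}\le\frac34+\frac1{4\log2}<\log4 .
\]
Hence $\delta>1/L$, as needed.
\end{proof}

\section{Proof of the Burkholder inequality}\label{s.a}

We begin with the case of a \textbf{polynomial norm}, $P(x)=\|x\|^d$. Let $v_1,\ldots,v_n$ be monotone. If $w\in\operatorname{span}\{v_1,\ldots,v_{j-1}\}$, then $t\mapsto P(w+tv_j)$ has a minimum at $0$, so $DP(w)v_j=0$. Fix signs $\varepsilon_j$ and put
\[
x=\sum_{j=1}^nv_j,\qquad y=\sum_{j=1}^n\varepsilon_jv_j,\qquad w_j(t)=\sum_{l=1}^j(1+t\varepsilon_l)v_l,\qquad w_0(t)=0.
\]
By telescoping and \eqref{e.F},
\begin{equation}\label{e.tel}
P(x+ty)=\sum_{j=1}^nF\bigl(w_{j-1}(t),w_j(t)\bigr)=\sum_{j=1}^n(1+t\varepsilon_j)^2H_j(t),
\end{equation}
where each $H_j$ is a polynomial of degree at most $d-2$. Let $H=\sum_jH_j$. Comparing the coefficients of $t^d$ in \eqref{e.tel}, we see that the coefficient of $t^{d-2}$ in $H$ is $\|y\|^d$. For $|t|\le1/2$ we have $(1+t\varepsilon_j)^2\ge1/4$, and $H_j(t)\ge0$ because $P$ is convex. Therefore
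\[
0\le H(t)\le4P(x+ty)\le4(\|x\|+|t|\,\|y\|)^d,\quad|t|\le1/2 .
\]
Lemma~\ref{l.deg} with $M=4$ yields \eqref{e.beta2}.

The norm of $L^d(\Omega;E)$ is polynomial as well, with the form $\E\Lambda(f_1,\ldots,f_d)$. Martingale differences are monotone in this space, because conditional expectations are contractions. Thus \eqref{e.beta2}, applied in $L^d(\Omega;E)$, gives $\beta_d(E)\le8d\log d$.

\medskip
We pass to a general \textbf{separating polynomial}. Now $F$ may change sign, so we obtain the quadratic factor in another way. By a theorem of Maurey \cite[Theorem 4.2.5]{HNVW}, the constant $\beta_d(E)$ does not change if we allow only Paley--Walsh martingales,
\[
X_n=\sum_{j=1}^nr_jv_j,\qquad v_j=v_j(r_1,\ldots,r_{j-1})\in E.
\]
Let $\eta_1,\ldots,\eta_n$ be independent of each other and of the $r_j$, with density $1/(2\cosh(\pi u/2))$. They have moments of all orders and characteristic function $1/\cosh\tau$. Fix signs $\varepsilon_j$ and put
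\[
Y=\sum_{j=1}^n\varepsilon_jr_jv_j,\qquad W=\sum_{j=1}^n\eta_jv_j,\qquad\zeta_j=\varepsilon_jr_j+i\eta_j .
\]
For $\tau\in\R$ we have $\E e^{\tau\zeta_j}=\cosh\tau/\cosh\tau=1$. Differentiation at $\tau=0$ gives
\begin{equation}\label{e.zeta}
\E\zeta_j^m=0,\quad m=1,2,\ldots.
\end{equation}
Extend $\Lambda$ to a complex $d$-linear form on $E+iE$ and let $Z_j=\sum_{l\le j}\zeta_lv_l$, $Z_0=0$. Then
\[
P(Z_j)-P(Z_{j-1})=\sum_{m=1}^d\binom dm\zeta_j^m\Lambda(Z_{j-1}^{d-m},v_j^m).
\]
Since $\zeta_j$ is independent of $(Z_{j-1},v_j)$, the right-hand side has mean zero by \eqref{e.zeta}. Hence $\E P(Y+iW)=0$. The real polynomial $g(t)=\E P(Y+tW)$ thus vanishes at $\pm i$, and so
\[
g(t)=(1+t^2)H(t),
\]
where $H$ is a real polynomial of degree at most $d-2$. By \eqref{e.sep}, the coefficient of $t^{d-2}$ in $H$ is $\E P(W)\ge\|W\|_d^d$, and
\[
0\le H(t)\le g(t)\le M(\|Y\|_d+|t|\,\|W\|_d)^d,\quad t\in\R.
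\]
The polynomial $\E P(W+tY)=t^dg(1/t)$ also vanishes at $\pm i$, so $Y$ and $W$ may be interchanged. With $\kappa=4\sqrt M\,d\log d$, Lemma~\ref{l.deg} gives
\begin{equation}\label{e.dec}
\|W\|_d\le\kappa\|Y\|_d\quad\text{and}\quad\|Y\|_d\le\kappa\|W\|_d .
\end{equation}
Note that $W$ does not depend on the signs $\varepsilon_j$. We use the second inequality in \eqref{e.dec} for the given signs and the first one for $\varepsilon_j\equiv1$. We get $\|Y\|_d\le\kappa^2\|X_n\|_d$, which is \eqref{e.beta1}. This proves Theorem~\ref{t.poly}.

\medskip
Finally, let $E$ be a \textbf{smooth space}, as in Theorem~\ref{t.main}(a). It suffices to find a separating polynomial. We follow the compactness method of Deville \cite{D89,D90}, and give the details because $s$ need not be an integer.

Cotype $q$ implies cotype $s$, so we may assume \eqref{e.cotype} with $q=s$. After translation and scaling, we have a function $f$, smooth of order $s$, such that $f(0)=1$ and $f(x)=0$ for $\|x\|\ge1$. Put $\gamma=2^{-s-1}/C_E$. We define vectors $h_1,h_2,\ldots$ and the sets
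\[
K_0=\{0\},\qquad K_n=\{\pm h_1\pm\cdots\pm h_n\}
\]
by induction. Call $h$ \emph{$n$-admissible} if $\|h\|\le1$ and
\[
|f(x\pm h)-f(x)|\le\gamma\|h\|^s\quad\text{for all } x\in K_n\text{ and both signs.}
\]
The vector $0$ is $n$-admissible. We choose an $n$-admissible $h_{n+1}$ whose norm is at least half the supremum of the norms of all $n$-admissible vectors.

Every $K_n$ lies in the unit ball. Indeed, if this holds for $K_n$, then $K_{n+1}$ lies in the ball of radius $2$, so $\sum_{j\le n+1}\|h_j\|^s\le2^sC_E$ by \eqref{e.cotype}. Telescoping gives $|f-1|\le1/2$ on $K_{n+1}$, hence $K_{n+1}$ lies in the unit ball. By convexity, $\|\sum_{j\le n}c_jh_j\|\le1$ whenever $|c_j|\le1$. It follows that
\[
\lim_{n\to\infty}\ \sup_{m>n}\ \max_{\pm}\Bigl\|\sum_{n<j\le m}\pm h_j\Bigr\|=0 .
\]
Otherwise there would be infinitely many disjoint blocks $y_l=\sum\pm h_j$ with norms bounded away from zero, and all finite sums $\sum\pm y_l$ would lie in the unit ball, contrary to \eqref{e.cotype}. Consequently, $h_n\to0$ and the closure $K$ of $\bigcup_nK_n$ is compact.

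Choose $t\in(0,1]$ so that $|R_kf(x,h)|\le\gamma t^s/2$ for $x\in K$ and $\|h\|=t$. Let $\|h\|=t$. Since $h_n\to0$, the vector $h$ is not $n$-admissible for large $n$. So there is $x\in K$ such that
\[
\sum_{m=1}^k|D^mf(x)h^m|\ge\gamma t^s/2 .
\]
The derivatives $D^mf$ are continuous on the compact set $K$. Hence, at the cost of replacing $\gamma t^s/2$ by $\gamma t^s/4$, we may take $x$ from a finite set $K'\subset K$ independent of $h$. Let $d=2\cdot k!$. The $d$-homogeneous polynomial
\[
P(h)=\sum_{x\in K'}\sum_{m=1}^k\bigl(D^mf(x)h^m\bigr)^{d/m}
\]
is a sum of even powers, and it is bounded below by a positive number on the sphere $\|h\|=t$. A multiple of $P$ satisfies \eqref{e.sep}, and Theorem~\ref{t.main}(a) follows from Theorem~\ref{t.poly}.

\medskip
To obtain Corollary~\ref{c.inf}, let $E$ have a $C^\infty$ bump function and no copy of $c_0$. By the theorem of Fabian, Whitfield and Zizler quoted in the Introduction, $E$ is superreflexive, so it has a finite cotype $q$. Theorem~\ref{t.main}(a) applies with any integer $s\ge q$. Conversely, UMD spaces are reflexive \cite[Section 4.3]{HNVW}, so they do not contain $c_0$.

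\section{Proof of the sharpness}\label{s.b}

Let $q>s\ge2$ and $k=\lfloor s\rfloor$. In this section we fix numbers $\sigma$ and $p$ such that
\[
s<\sigma<p<q\quad\text{and}\quad\sigma<k+1 .
\]
The letter $C$ denotes constants depending only on $k,\sigma,p,q$. Let $\ell_a^2(V)$ stand for $V\oplus V$ with the norm $(\|u\|^a+\|v\|^a)^{1/a}$, and define
\[
E_0=\R,\qquad E_{n+1}=\ell_p^2\bigl(\ell_q^2(E_n)\bigr),\qquad E=\Bigl(\bigoplus_{n\ge1}E_n\Bigr)_{\ell_p}.
\]
Qiu \cite{Q} proved that for $p\ne q$ the UMD constants of $E_n$ grow exponentially in $n$. He uses complex scalars and normalized counting measures, which affects the constants by at most a bounded factor. Hence $E$ is not UMD, and \eqref{e.B} fails in $E$ for every exponent.

Minkowski's inequality and induction give, in each $E_n$ and in $E$,
\begin{equation}\label{e.cc}
\Bigl\|\Bigl(\sum_j|x_j|^p\Bigr)^{1/p}\Bigr\|^p\le\sum_j\|x_j\|^p,\qquad
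\sum_j\|x_j\|^q\le\Bigl\|\Bigl(\sum_j|x_j|^q\Bigr)^{1/q}\Bigr\|^q,
\end{equation}
where the operations on vectors are coordinatewise. So the lattice $E$ is $p$-convex and $q$-concave with $2<p<q<\infty$. Such lattices are superreflexive and have cotype $q$, see \cite[Section 1.f]{LT}. We are left with proving that $E$ is smooth of order $s$.

Fix $n$ and let $\Phi(x)=\|x\|^p$ on $E_n=\R^{4^n}$. If a norm on a finite-dimensional space is $C^k$ away from the origin, then by homogeneity its powers with exponents greater than $k$ are $C^k$ everywhere. By induction, $\Phi\in C^k$. We shall prove that for all $x,h\in E_n$,
\begin{align}
|D^m\Phi(x)h^m|&\le C\|h\|^m\|x\|^{p-m},\quad 1\le m\le k,\label{e.der}\\
|R_k\Phi(x,h)|&\le C\|h\|^\sigma(\|x\|+\|h\|)^{p-\sigma}.\label{e.rem}
\end{align}
The point is that $C$ does not depend on $n$, although $\Phi$ is obtained by $2n$ nested operations.

We use two properties of $\Phi$. First, for every set $A$ of coordinates, the first inequality in \eqref{e.cc} gives $0\le\Phi(x)-\Phi(x\one_{A^c})\le\Phi(x\one_A)$. Therefore
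\begin{equation}\label{e.loc}
|\Phi(x)-\Phi(y)|\le\max\{\|x\one_A\|^p,\|y\one_A\|^p\}\quad\text{if } x=y\text{ outside }A .
\end{equation}
Second, let $\Sigma=\{z\in\mathbb C\setminus\{0\}:|\arg z|<\pi/(2q)\}$ and $a\in\{p,q\}$. If $u,v\in\Sigma$, then $u^a$, $v^a$ and their sum lie in the convex sector $|\arg z|<a\pi/(2q)$. Hence $(u^a+v^a)^{1/a}$ is holomorphic on $\Sigma^2$, takes values in $\Sigma$, and has modulus at most $(|u|^a+|v|^a)^{1/a}$. On the positive orthant, the norm of $E_n$ is a composition of such maps. So $\Phi$ extends from the orthant to a holomorphic function on $\Sigma^{4^n}$, and
\begin{equation}\label{e.hol}
|\Phi(z)|\le\Phi(|z|),\quad z\in\Sigma^{4^n}.
\end{equation}

\begin{lemma}\label{l.C}
Let $1\le m\le k+1$ and $\lambda>0$, and let $x\in E_n$ have no zero coordinates. Suppose that $|h_l|\le\lambda|x|$ for $l=1,\ldots,m$, and that $h_1$ vanishes outside a set $A$ of coordinates. Then
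\[
|D^m\Phi(x)(h_1,\ldots,h_m)|\le C\lambda^m\|x\one_A\|^\sigma\|x\|^{p-\sigma}.
\]
\end{lemma}

\begin{proof}
By symmetry and homogeneity, we may assume that $x$ has positive coordinates, $\|x\|=1$ and $\lambda=1$. We may also assume that $\epsilon:=\|x\one_A\|>0$; clearly $\epsilon\le1$. Choose $\rho\in(0,1/m)$, depending only on $q$ and $m$, so that the closed disc with center $1$ and radius $m\rho$ lies in $\Sigma$. The function
\[
G(z_1,\ldots,z_m)=\Phi\Bigl(x+\sum_{l=1}^mz_lh_l\Bigr)-\Phi\Bigl(x+\sum_{l=2}^mz_lh_l\Bigr)
\]
is holomorphic in the polydisc $\max_l|z_l|<\rho$. Its Taylor coefficient at $z_1\cdots z_m$ equals $D^m\Phi(x)(h_1,\ldots,h_m)$. By \eqref{e.hol}, $|G|\le2^{p+1}$ in the polydisc. By \eqref{e.loc}, $|G|\le2^p\epsilon^p$ at its real points.

Fix an integer $N>m$ with $p(1-m/N)\ge\sigma$. Let $G_N$ be the Taylor polynomial of $G$ at $0$ of degree $N-1$, and let $t=\rho\epsilon^{p/N}/2$. By Cauchy's estimates, $|G-G_N|\le Ct^N\le C\epsilon^p$ on $[-t,t]^m$. Thus $|G_N|\le C\epsilon^p$ on this cube. All norms on the polynomials of degree less than $N$ in $m$ variables are equivalent. After rescaling the cube, we see that the coefficient at $z_1\cdots z_m$ has modulus at most $C\epsilon^pt^{-m}\le C\epsilon^\sigma$.
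\end{proof}

By continuity, it is enough to prove \eqref{e.der} and \eqref{e.rem} when $x$ has no zero coordinates and $h\neq0$. For $j\in\mathbb Z$ let
\[
h_{(j)}=h\one_{\{|h|\le2^j|x|\}},\qquad A_j=\{2^{j-1}|x|<|h|\le2^j|x|\}.
\]
Then $h_{(j)}=0$ for large negative $j$, and $h_{(j)}=h$ for large positive $j$. The vector $h_{(j)}-h_{(j-1)}$ vanishes outside $A_j$, and $\|x\one_{A_j}\|\le\min\{\|x\|,2^{1-j}\|h\|\}$. By multilinearity,
\[
D^m\Phi(x)h_{(j)}^m-D^m\Phi(x)h_{(j-1)}^m=\sum_{l=0}^{m-1}D^m\Phi(x)\bigl(h_{(j)}-h_{(j-1)},h_{(j)}^l,h_{(j-1)}^{m-1-l}\bigr).
\]
So for $1\le m\le k+1$, Lemma~\ref{l.C} yields
\begin{equation}\label{e.dyad}
\bigl|D^m\Phi(x)h_{(j)}^m-D^m\Phi(x)h_{(j-1)}^m\bigr|\le C\,2^{jm}\min\{\|x\|,2^{-j}\|h\|\}^\sigma\,\|x\|^{p-\sigma}.
\end{equation}

Consider first $\boldsymbol{m\le k}$, so that $m<\sigma$. We sum \eqref{e.dyad} over $j\in\mathbb Z$, splitting the sum at $2^j=\|h\|/\|x\|$. The two geometric series give \eqref{e.der}. Put $h'=h_{(-1)}$. Summing over $j\ge0$ only, we get
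\begin{equation}\label{e.r1}
|D^m\Phi(x)h^m-D^m\Phi(x)(h')^m|\le C\|h\|^\sigma\|x\|^{p-\sigma},\quad 1\le m\le k.
\end{equation}

Now let $\boldsymbol{m=k+1}$, so that $m>\sigma$. If $|h|\le|x|$, then $h=h_{(0)}$, and the sum of \eqref{e.dyad} over $j\le0$ gives
\[
|D^{k+1}\Phi(x)h^{k+1}|\le C\|h\|^\sigma\|x\|^{p-\sigma}.
\]
For arbitrary $h$ and $0\le t\le1$, we have $|h'|\le|x|/2\le|x+th'|\le2|x|$. Hence $\Phi$ is $C^\infty$ near the segment from $x$ to $x+h'$, and the last estimate applies with $(x+th',h')$ in place of $(x,h)$. By Taylor's formula,
\begin{equation}\label{e.r2}
|R_k\Phi(x,h')|\le C\|h\|^\sigma\|x\|^{p-\sigma}.
\end{equation}
The vectors $x+h$ and $x+h'$ differ only on $\{|h|>|x|/2\}$, where both have modulus at most $3|h|$. By \eqref{e.loc},
\begin{equation}\label{e.r3}
|\Phi(x+h)-\Phi(x+h')|\le3^p\|h\|^p .
\end{equation}
Adding \eqref{e.r1}, \eqref{e.r2} and \eqref{e.r3}, we obtain \eqref{e.rem}.

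We now return to $E$ and write $\Phi_n$ for the function $\Phi$ on $E_n$. For $x=(x_n)\in E$ let
\[
\Psi(x)=\|x\|^p=\sum_{n\ge1}\Phi_n(x_n).
\]
Differentiate the series $m\le k$ times, term by term. By \eqref{e.der}, H\"older's inequality and polarization, its tail over $n>N$ has norm at most $C\|(x_n)_{n>N}\|^{p-m}$. So the differentiated series converge uniformly on compact subsets of $E$, and their sums are continuous. Integration along segments shows that $\Psi\in C^k$ and that these sums are its derivatives. By \eqref{e.rem} and H\"older's inequality,
\[
|R_k\Psi(x,h)|\le C\|h\|^\sigma(\|x\|+\|h\|)^{p-\sigma},\quad x,h\in E .
\]
Since $\sigma>s$, the function $\Psi$ is smooth of order $s$.

Take $\chi\in C_c^\infty(\R)$ with $\chi(0)=1$. Then $f=\chi\circ\Psi$ is a $C^k$ bump function. Let $T_x(h)=\Psi(x+h)-R_k\Psi(x,h)$ be the Taylor polynomial of $\Psi$ at $x$. Uniformly for bounded $x$ and $\|h\|\le1$, we have $f(x+h)=\chi(T_x(h))+O(\|h\|^\sigma)$, and the derivative of order $k+1$ of $h\mapsto\chi(T_x(h))$ is bounded. The Taylor polynomial of degree $k$ of this function at $h=0$ is that of $f$ at $x$. Hence $R_kf(x,h)=O(\|h\|^\sigma)$, and $E$ is smooth of order $s$. This proves Theorem~\ref{t.main}(b).

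\end{document}
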